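# Analysis of correlated SparseHash: the optimal search exponent of mergeable set embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** SparseHash embeds a set through the zero pattern of a sparse random projection. Its basic version has independent rows, and its fast version has correlated ones. We ask how good a locality sensitive hash for the Jaccard coefficient such a pattern can be when the rows have an arbitrary joint distribution. These patterns are exactly the mergeable hashes, a class that also contains MinHash. We determine the optimal exponent of the class for every pair of similarity thresholds. For sparse sets of equal size, the optimum is always strictly better than MinHash. For sets of arbitrary size, MinHash is optimal if and only if the approximation factor is at most 2. The optima are attained by a bottom sketch with a sloping threshold, and the lower bounds hold for any number of measurements.

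## 1 Introduction

Large collections of sets, such as documents or genomes, are usually searched through short random signatures. In locality sensitive hashing (LSH) [1], the signature serves as the address of a bucket. Let $J(S,T)=|S\cap T|/|S\cup T|$ and fix $0<J_2<J_1<1$. Suppose that pairs with $J\ge J_1$ collide with probability at least $p_1$, and pairs with $J\le J_2$ with probability at most $p_2$. A search among $N$ sets then needs about $N^\rho$ tables, where $\rho=\log p_1/\log p_2$ is called the *exponent*. MinHash [2] has exponent
$$\rho_{\rm mh}=\log J_1/\log J_2 .$$

Valsesia, Fosson, Ravazzi, Bianchi and Magli [3] analyze the signature $y=|\mathrm{sign}(Au)|$, called SparseHash, where $A$ is a sparse random matrix and the set is the support of $u$. With independent entries and their tuning, two sets of equal size agree on a measurement with probability $2^{(J-1)/(J+1)}$. They deduce that SparseHash needs no more tables than 1-bit MinHash. They also introduce Fast SparseHash, whose rows are overlapping windows in the range of a single hash function.

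In Fast SparseHash, the correlation between rows is a by-product of saving time. We treat it as a design parameter:

> *What is the smallest exponent of $|\mathrm{sign}(Au)|$ when the supports of the rows of $A$ may have any joint distribution?*

These signatures are exactly the *mergeable* ones, for which the signature of a union can be computed from the signatures of its parts. So the question also asks whether MinHash is the best LSH with this property.

We answer it for all $J_1,J_2$, both for sparse sets of equal size and for sets of arbitrary size. In the first setting MinHash is never optimal. In the second it is optimal exactly when the approximation factor
$$c=\frac{1-J_2}{1-J_1}$$
is at most 2. As usual for LSH, the lower bounds require that $p_2$ not be exponentially small.

Section 2 reviews earlier work. Section 3 describes the class and the optimal construction. Section 4 states the results, Section 5 evaluates the exponents, and Section 6 concludes. The Appendix gives the remaining proofs in full.

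## 2 Related work

Besides MinHash, mergeable signatures include bottom sketches [4], Bloom filters and SetSketch [5]. The last was proposed as a compact substitute for MinHash that supports both merging and LSH. In contrast, $b$-bit MinHash [6] gives up merging. Optimality properties of MinHash are proved in [7, 8] for rules that output one element of the set. They concern the collision probability itself rather than the exponent.

Without mergeability, MinHash can be beaten. On sets of equal size, Chosen Path of Christiani and Pagh [9] has exponent $\log\frac{2J_1}{1+J_1}\big/\log\frac{2J_2}{1+J_2}$. Ahle and Knudsen [10] improve on it with supermajorities. They also dominate MinHash by filters that require one sampled element to be present and several others to be absent. The buckets of our construction likewise prescribe presences and absences, but they must also fit together into a mergeable partition. We do not improve on these unrestricted data structures, and our lower bound shows that no mergeable hash can. We know of no earlier determination of the optimal mergeable exponent.

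Several tools are borrowed. The log-convexity of noise stability was applied to LSH by O'Donnell, Wu and Zhou [11]. We combine it with an inequality that compares a bucket at two different set sizes, which is where mergeability enters. Our sampling rule is an instance of adaptive threshold sampling [12]. Its linear boundary and martingale analysis come from Wald's sequential test [13]. Increasing sequences of hash values attached to each element are used in [14]. Proposition 1 is a standard fact about semilattices, and similar structure is used for composable sketches in [15].

## 3 Correlated SparseHash

### 3.1 Zero patterns and mergeability

Let $R_1,\dots,R_m\subseteq[n]$ be the supports of the rows of $A$. Given these supports, draw the nonzero entries independently from a continuous distribution. For a fixed $u$ with support $S$, almost surely
$$|\mathrm{sign}(Au)|=\big(\mathbf 1\{S\cap R_i\ne\emptyset\}\big)_{i\le m}.$$
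We call this function of $S$ a *zero pattern*.

**Definition 1.** A map $h$ on the subsets of $[n]$ is *mergeable* if $h(S\cup T)$ is determined by $h(S)$ and $h(T)$. Its *buckets* are the nonempty families $h^{-1}(y)$. A *mergeable family* is a probability distribution on mergeable maps.

**Proposition 1.** *Every zero pattern is mergeable. Conversely, let $h$ be mergeable.*

1. *Each bucket $\mathcal C$ has a member $F$ that contains all the others. If $S\in\mathcal C$ and $S\subseteq T\subseteq F$, then $T\in\mathcal C$.*
2. *Some zero pattern, with one row per bucket, has the same buckets as $h$.*

*Proof.* Zero patterns merge by coordinatewise OR.

If $h(S)=h(S')$, then $h(S\cup T)=h(S'\cup T)$ for every $T$. Taking $T=S'$ shows that buckets are closed under union, which gives $F$. If $S\in\mathcal C$ and $S\subseteq T\subseteq F$, then $h(T)=h(S\cup T)=h(F\cup T)=h(F)$.

For each bucket, take the row $[n]\setminus F$. Its measurement vanishes exactly when $S\subseteq F$, that is, when $h(S\cup F)=h(F)$. Thus $h(S)$ determines the pattern of $S$. Conversely, if two sets have the same pattern, then so do the largest members of their buckets. These two members therefore contain each other. ∎

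### 3.2 SlopeHash

Fix a *budget* $B>0$ and a *slope* $a\ge0$. For a locally finite set $X=\{x_1<x_2<\cdots\}\subset[0,\infty)$, define
$$\mathrm{cut}(X)=\{x_i:\ i-1+ax_i<B\}.$$
This is an initial segment of $X$ with at most $\lceil B\rceil$ points.

Give each $j\in[n]$ an independent Poisson process $\Pi_j$ of rate 1, and put $\Pi_S=\bigcup_{j\in S}\Pi_j$. We define *SlopeHash* by
$$h(S)=\mathrm{cut}(\Pi_S).$$
For $a=0$ this is a bottom sketch with replacement. As $a,B\to\infty$ with $B/a$ fixed, it becomes sampling below a fixed threshold. In between, every accepted point lowers the threshold for the next by $1/a$. Lemma 2 shows that signatures merge by the rule
$$h(S\cup T)=\mathrm{cut}\big(h(S)\cup h(T)\big).$$

**Algorithm 1 (computing SlopeHash).**

1. Put the first point of each $\Pi_j$, $j\in S$, in a heap, and set $y=\emptyset$.
2. Remove the smallest point $x$ from the heap. If $|y|+ax\ge B$, return $y$.
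3. Add $x$ to $y$, insert the next point of the same process into the heap, and go to step 2.

With ideal hash functions supplying the exponential gaps, the algorithm uses at most $|S|+\lceil B\rceil$ hash evaluations and $O(|S|+\lceil B\rceil\log(2|S|))$ operations. The matrix is never formed.

## 4 Analytical results

The thresholds $J_1,J_2$ are fixed throughout, and constants may depend on them.

**Definition 2.** A family is *$(p_1,p_2)$-sensitive* on a collection $\mathcal X$ of nonempty sets if, for all $S,T\in\mathcal X$, the probability of $h(S)=h(T)$ is at least $p_1$ when $J(S,T)\ge J_1$, and at most $p_2$ when $J(S,T)\le J_2$.

### 4.1 The exponents

Put $w_2=2/(1+J_2)$. Given $w_1\in[2/(1+J_1),\,w_2]$, put $\alpha_i=J_iw_i$ for $i=1,2$. The numbers $w_i$ and $\alpha_i$ will be the normalized union and intersection sizes of the hardest similar and dissimilar pairs. Consider the equations
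$$\alpha_1=\alpha_2^{\rho}\,t^{1-\rho},\qquad w_1=\rho w_2+(1-\rho)t. \tag{1}$$

**Lemma 1.** *System (1) has a unique solution $(\rho,t)\in(0,1)\times(0,\infty)$, and it satisfies $1<t\le w_1$. The value of $\rho$ is strictly increasing in $w_1$ and equals $\rho_{\rm mh}$ at $w_1=w_2$.*

We define two exponents by (1):
$$\rho_{\rm eq}\ \text{ for }\ w_1=\frac2{1+J_1},\qquad\qquad \rho_{\rm all}\ \text{ for }\ w_1=\min\Big\{\frac1{J_1},\,w_2\Big\}.$$
The condition $1/J_1\ge w_2$ is equivalent to $c\le2$. Hence
$$\rho_{\rm eq}<\rho_{\rm all}\le\rho_{\rm mh},\qquad\text{and}\qquad \rho_{\rm all}=\rho_{\rm mh}\iff c\le2 .$$

### 4.2 Achievability

**Theorem 1.**

*(a) For all $1\le k\le n$ and $p\in(0,1)$, a suitable SlopeHash is $(J_1p^{\rho_{\rm eq}},\,p)$-sensitive on the $k$-subsets of $[n]$. Its budget is $O(\log(1/p))$.*

*(b) There are $C,p_0>0$ such that, for all $n\ge2$ and $0<p\le p_0$, some mergeable family is*
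$$\Big(\frac{C\,p^{\rho_{\rm all}}}{\log(1/p)\,\log n},\ 2p\Big)\text{-sensitive}$$
*on all nonempty subsets of $[n]$. Its signatures consist of $O(\log^3(1/p))$ hash values.*

*Sketch of the proof.* Two sets collide exactly when every point kept for their union comes from their intersection. At equal sizes, a dissimilar pair has a larger union. With a positive slope, it therefore keeps more points and must pass more tests. For arbitrary sizes, we guess the size of the smaller set and add a mergeable gate that separates dissimilar sets below that size. See Appendix A.3.

Taking $p=1/N$ gives $O(N^{\rho_{\rm eq}})$ tables in case (a), and $O(N^{\rho_{\rm all}}\log N\log n)$ tables in case (b). At equal sizes, a matrix with logarithmically many rows comes arbitrarily close to the same exponent.

**Proposition 2.** *For every $\delta>0$, all $1\le k\le n$ and all $N\ge2$, there is a random zero pattern with $O_\delta(\log N)$ rows that has $p_2\le1/N$ and exponent at most $\rho_{\rm eq}+\delta$ on $k$-sets.*

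### 4.3 Optimality

**Theorem 2.**

*(a) Let $0<\rho<\rho_{\rm eq}$. There are $\eta>0$ and $k_0$ such that, for $k_0\le k\le\eta n$, every mergeable family that is $(p_1,p_2)$-sensitive on the $k$-subsets of $[n]$ satisfies*
$$p_1\le\big(p_2+e^{-\eta k}\big)^{\rho}+e^{-\eta k}. \tag{2}$$

*(b) The same holds for $0<\rho<\rho_{\rm all}$ if the family is sensitive on the sets of size between $J_1k$ and $2k$.*

*Sketch of the proof.* For each bucket, we compare the probabilities that it contains a random similar pair, a random dissimilar pair, and one random set of size about $tk$. Up to small errors, the first is at most the geometric mean of the other two, with weights $\rho$ and $1-\rho$. The second equation of (1) gives this bound for the event of lying inside the largest member $F$. The first equation gives it for the remaining event, which is upward closed. Hölder's inequality then sums over the buckets. See Appendix A.4.

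**Corollary 1.** *The optimal exponent of mergeable families is*

- *$\rho_{\rm eq}$ on $k$-sets, in the regime $k\to\infty$, $k=o(n)$, $\log(1/p_2)=o(k)$;*
- *$\rho_{\rm all}$ on all nonempty sets, in the regime $n\to\infty$, $\log(1/p_2)=o(n)$.*

*That is, every sequence of families in the regime has exponent at least the stated value minus $o(1)$, and some sequence attains that value in the limit.*

*Proof.* Concatenating independent copies preserves mergeability and the exponent. So if $p_2>1/2$, we may first bring it into $[1/4,1/2]$. Now (2) gives $p_1\le(1+o(1))p_2^\rho$ for every $\rho$ below the stated value. In the second case we apply it with $k=\lfloor\eta n\rfloor$. For attainment, use Theorem 1 with $p=1/k$ and $p=1/n$, respectively. ∎

Some restriction on $p_2$ is necessary. On $k$-sets, an ordinary bottom-$m$ sketch with $\alpha_2k<m\le\alpha_1k$ has $p_2=0<p_1$.

The result also gives a strict cost of mergeability. Since $t>1$, the first equation of (1) implies $\rho_{\rm eq}>\log\alpha_1/\log\alpha_2$, and the right side is the exponent of Chosen Path. The bound concerns schemes in which the signature itself is the bucket address, as in [3]. It does not cover non-mergeable addresses computed from a larger sketch.

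## 5 Numerical evaluation

The table lists rounded solutions of (1); we report no experiments on data. The SparseHash column is $\frac{1-J_1}{1+J_1}\big/\frac{1-J_2}{1+J_2}$, the exponent under the tuning of [3]. That column, $\rho_{\rm eq}$ and Chosen Path all refer to sets of equal size.

| $(J_1,J_2)$ | $c$ | SparseHash | MinHash | $\rho_{\rm all}$ | $\rho_{\rm eq}$ | Chosen Path (not mergeable) |
|---|---|---|---|---|---|---|
| (0.5, 0.1) | 1.8 | 0.407 | 0.301 | 0.301 | 0.290 | 0.238 |
| (0.8, 0.2) | 4 | 0.167 | 0.139 | 0.134 | 0.129 | 0.107 |
| (0.9, 0.5) | 5 | 0.158 | 0.152 | 0.147 | 0.144 | 0.133 |

In these examples, $\rho_{\rm eq}$ is about 9% to 29% below the exponent of SparseHash. The gain over MinHash is a few percent, and by Theorem 2 no choice of rows gains more.

## 6 Conclusion

We have determined the best LSH exponent obtainable from the zero pattern of a random projection, at equal and at arbitrary sparsity. At equal sparsity, a sloping threshold is optimal and always improves on MinHash. At arbitrary sparsity, an improvement is possible exactly when $c>2$. We have not determined the optimum for sizes confined to a narrow interval $[k_{\min},k_{\max}]$, or for equal-size sets occupying a fixed fraction of the universe.

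## A Appendix

### A.1 Notation

Logarithms are natural, and $0^0=1$. Note that $\alpha_2+w_2=2$ and $\alpha_2<1$, so $\alpha_2w_2<1$. For both choices of $w_1$ in Section 4.1, we have $\alpha_1\le1<w_1<2$.

### A.2 Proof of Lemma 1

The second equation of (1) gives $t=(w_1-\rho w_2)/(1-\rho)$, which is positive exactly when $\rho<w_1/w_2$. Substitute this into
$$G=\rho\log\alpha_2+(1-\rho)\log t-\log(J_1w_1).$$
The first equation of (1) says that $G=0$. We have
$$\frac{\partial G}{\partial\rho}=\log J_2+\log\frac{w_2}t+1-\frac{w_2}t\le\log J_2<0 .$$
At $\rho=0$, $G=-\log J_1>0$. As $\rho\uparrow w_1/w_2$, $G$ tends to $-\infty$ if $w_1<w_2$, and to $\log(J_2/J_1)<0$ otherwise. So there is exactly one root.

Clearly $t\le w_1$, strictly if $w_1<w_2$. In that case $\partial G/\partial w_1=1/t-1/w_1>0$, which proves the monotonicity. If $w_1=w_2$, then $t=w_2$ and (1) reduces to $J_1=J_2^\rho$.

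Finally, the weighted AM–GM inequality gives $\alpha_1\le\rho\alpha_2+(1-\rho)t$. Hence
$$2\le\alpha_1+w_1\le2\rho+2(1-\rho)t,$$
so $t\ge1>\alpha_2$. The AM–GM inequality is therefore strict, and $t>1$. ∎

### A.3 Proofs of Theorem 1 and Proposition 2

**Lemma 2.** *SlopeHash is mergeable. Moreover, with $V=|h(S\cup T)|$,*
$$\mathbb P\big(h(S)=h(T)\big)=\mathbb E\big[J(S,T)^V\big].$$

*Proof.* We first observe that
$$\mathrm{cut}(X)\subseteq W\subseteq X\quad\Longrightarrow\quad\mathrm{cut}(W)=\mathrm{cut}(X). \tag{3}$$
Indeed, the accepted points have the same ranks in $W$ as in $X$. The next point of $W$, if there is one, is no smaller than the next point of $X$, so it is rejected.

A point rejected from $X$ is also rejected from any superset, since its rank cannot decrease. Therefore
$$h(S\cup T)\subseteq h(S)\cup h(T)\subseteq\Pi_{S\cup T},$$
and (3) gives the merging rule.

Almost surely the processes $\Pi_j$ are disjoint. If $h(S)=h(T)$, then $h(S\cup T)\subseteq\Pi_S\cap\Pi_T=\Pi_{S\cap T}$. Conversely, if $h(S\cup T)\subseteq\Pi_{S\cap T}$, then (3) gives $h(S)=h(S\cup T)=h(T)$. Given $\Pi_{S\cup T}$, its points come from independent uniform elements of $S\cup T$. The formula follows. ∎

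**Lemma 3.** *Let $a>0$ and $\xi\ge0$. Put $J=J(S,T)$ and*
$$\Delta=|S\cup T|\,(Je^\xi-1)+a\xi .$$
*If $\Delta\le0$, the collision probability is at most $e^{-\xi B}$. If $\Delta\ge0$, it is at least $e^{-\xi(B+1)}$.*

*Proof.* Let $K(s)=|\Pi_{S\cup T}\cap[0,s]|$ and $\sigma=\inf\{s:K(s)+as\ge B\}$. Then $\sigma\le B/a$. Almost surely $V=K(\sigma)$ and $B\le V+a\sigma\le B+1$.

For $z\ge0$, the process $z^{K(s)}e^{-(z-1)|S\cup T|s}$ is a martingale of mean 1. Optional stopping with $z=Je^\xi$ gives
$$1=\mathbb E\big[J^V\,e^{\xi(V+a\sigma)}\,e^{-\Delta\sigma}\big].$$
Both claims now follow from Lemma 2. ∎

Suppose that $w_1<w_2$, and let $(\rho,t)$ solve (1). For a scale $\kappa>0$ and $p\in(0,1)$, set
$$\xi_i=\log\frac t{\alpha_i},\qquad a=\frac{\kappa(w_2-t)}{\xi_2},\qquad B=\frac{\log(1/p)}{\xi_2}. \tag{4}$$
All these numbers are positive.

**Lemma 4.** *With the parameters (4), the following hold.*

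1. *If $J(S,T)\le J_2$ and $|S\cup T|\ge w_2\kappa$, the collision probability is at most $p$.*
2. *If $J(S,T)\ge J_1$ and $|S\cup T|\le\theta w_1\kappa$ with $\theta\ge1$, it is at least $(J_1p^\rho)^\theta$.*

*Proof.* By (1), $\xi_1=\rho\xi_2$ and $a\xi_i=\kappa(w_i-t)$. Also $J_ie^{\xi_i}=t/w_i\le1$.

In the first case, take $\xi=\xi_2$ in Lemma 3. Then
$$\Delta\le w_2\kappa\,(t/w_2-1)+a\xi_2=0,$$
and $e^{-\xi_2B}=p$.

In the second case, take $\xi=\theta\xi_1$. Then
$$\Delta\ge\theta w_1\kappa\,(t/w_1-1)+\theta a\xi_1=0.$$
It remains to note that $e^{-\xi_1B}=p^\rho$ and $e^{-\xi_1}=\alpha_1/t\ge J_1$. ∎

**Conclusion of the proof of Theorem 1.** We use the identity $|S\cup T|=(|S|+|T|)/(1+J(S,T))$. Part (a) is then Lemma 4 with $\kappa=k$ and $\theta=1$.

For part (b) with $c\le2$, take $a=0$ and $B=\lceil\log p/\log J_2\rceil$. By Lemma 2 the collision probability is $J^B$, so the family is $(J_1p^{\rho_{\rm mh}},p)$-sensitive.

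Now let $c>2$, so that $w_1=1/J_1<w_2$. Put $\Lambda=\log(1/p)$, $\epsilon=1/\Lambda$ and $\ell=\lceil3\Lambda^3\rceil$. Choose $p_0\le1/4$ so that $J_2^\ell\le p$ whenever $p\le p_0$. Draw $\kappa$ uniformly from
$$\{e^{(i-2)\epsilon}:\ i=0,1,\dots,\lfloor\Lambda\log n\rfloor\},$$
and let $h$ be SlopeHash with parameters (4).

Using an independent copy $\Pi'$ of the processes, define a gate $g$. Set $g(S)=\top$ if $\Pi'_S$ has at least $\ell$ points in $[0,\ell e^{-\epsilon}/\kappa]$. Otherwise, let $g(S)$ be the set of the $\ell$ smallest points of $\Pi'_S$. The gate is mergeable: the value $\top$ is absorbing, and two other values determine the $\ell$ smallest points of the union. Our signature is the pair $(g,h)$.

The Chernoff bound for a Poisson variable $Y$ of mean $\ell e^x$ is $\exp(-\ell(e^x-1-x))$. It bounds $\mathbb P(Y\ge\ell)$ if $x<0$, and $\mathbb P(Y\le\ell)$ if $x>0$. For $x=\pm\epsilon$ it is at most $e^{-\ell\epsilon^2/3}\le p$. Thus, given $\kappa$,
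$$|S|\le\kappa\ \Rightarrow\ \mathbb P(g(S)=\top)\le p,\qquad |S|\ge e^{2\epsilon}\kappa\ \Rightarrow\ \mathbb P(g(S)\ne\top)\le p .$$

Consider a pair with $|S|\le|T|$.

*Suppose $J(S,T)\le J_2$.* If $|S|\ge\kappa$, then $|S\cup T|\ge w_2\kappa$, and $h$ collides with probability at most $p$. If $|S|<\kappa$, then $g$ collides with probability at most $p+J_2^\ell\le2p$.

*Suppose $J(S,T)\ge J_1$.* With probability at least $1/(1+\Lambda\log n)$, the scale satisfies $e^{2\epsilon}\kappa\le|S|<e^{3\epsilon}\kappa$. For this scale, both gates equal $\top$ with probability at least $1-2p\ge1/2$. Also
$$|S\cup T|\le|S|/J_1\le\theta w_1\kappa,\qquad\theta=e^{3\epsilon}.$$
So $h$ collides, independently of $g$, with probability at least $(J_1p^{\rho_{\rm all}})^\theta$. Since $\theta$ and $(\theta-1)\Lambda$ are bounded, this is at least a constant times $p^{\rho_{\rm all}}$. ∎

**Proof of Proposition 2.** Fix $p\le1/4$ so small that the pair $(J_1p^{\rho_{\rm eq}}/2,\ 2p)$ has exponent at most $\rho_{\rm eq}+\delta$. Take the SlopeHash of Theorem 1(a), which never keeps points beyond $B/a$.

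Divide $(0,B/a]$ into $L$ equal cells. Round each point in this interval to the right endpoint of its cell before applying $\mathrm{cut}$. Rounding commutes with unions, so the new map is mergeable by the argument of Lemma 2. It has at most $2^L$ buckets.

Rounding can change the collision event of $S$ and $T$ only if two points of $\Pi_{S\cup T}$ share a cell, or if some point lies within one cell length of a threshold $(B-i+1)/a$. The expected number of points in the interval is at most $2kB/a$, which by (4) does not depend on $k$ or $n$. These events therefore have probability $O_\delta(1/L)$.

For a large constant $L$, the rounded family is thus $(J_1p^{\rho_{\rm eq}}/2,\ 2p)$-sensitive. Proposition 1 realizes it with at most $2^L$ rows. Stack $\lceil\log_2N\rceil$ independent copies. ∎

### A.4 Proof of Theorem 2

We first recall the spectrum of the Johnson scheme; see [16]. Let $|F|=M$, and let $L_r$ be the space of real functions on the $r$-subsets of $F$, with the inner product given by the uniform probability measure. For $r\le s\le M/2$, let $U_{r,s}:L_r\to L_s$ average a function over the $r$-subsets of its argument. The adjoint $U_{r,s}^*$ averages over $s$-supersets in $F$.

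For $k\le M/2$, there is an orthogonal decomposition $L_k=\bigoplus_{j=0}^kE_j$ with the following property. Whenever $r\le k\le s\le M/2$, the operators $U_{r,k}U_{r,k}^*$ and $U_{k,s}^*U_{k,s}$ act on $E_j$ as the scalars $\lambda_j(r,k)$ and $\lambda_j(k,s)$, respectively, where
$$\lambda_j(r,s)=\prod_{i=0}^{j-1}\frac{(r-i)(M-s-i)}{(s-i)(M-r-i)},\qquad 0\le\lambda_j(r,s)\le(r/s)^j. \tag{5}$$

To check (5), let $U$ and $D$ be the unnormalized one-step up and down operators. They satisfy $DU-UD=(M-2r)I$ on $L_r$. Hence $UD$ acts on $U^{r-j}(L_j\cap\ker D)$ as $(r-j)(M-r-j+1)$. Dividing by $r(M-r+1)$ and multiplying over consecutive levels gives the formula.

Let $\mathcal C$ be an upward closed family of subsets of $F$, and let $\mu_r$ be its density among the $r$-subsets. Let $f\in L_k$ be its indicator, with components $f_j\in E_j$, and define
$$\Phi(x)=\sum_{j=0}^k\|f_j\|^2x^j,\qquad\text{so that}\quad\Phi(1)=\mu_k .$$

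**Lemma 5.** *Let $k<k'\le M/2$ and $0<\rho<1$. Suppose that*
$$0<\beta<1<t\le\min\{1/\beta,\ k'/k\},\qquad 0\le\alpha\le\min\{1,\ \beta^\rho t^{1-\rho}\}.$$
*Then $\Phi(\alpha)\le\Phi(\beta)^\rho\,\mu_{k'}^{1-\rho}$.*

*Proof.* We may assume $f\ne0$. By lowering $t$ if necessary and then raising $\alpha$, we may also assume $\alpha=\beta^\rho t^{1-\rho}\le1$, still with $t>1$.

The function $U_{k,k'}f$ has mean $\mu_k$. It vanishes outside $\mathcal C$, because $\mathcal C$ is upward closed. By the Cauchy–Schwarz inequality and (5),
$$\Phi(1)^2\le\mu_{k'}\,\|U_{k,k'}f\|^2\le\mu_{k'}\,\Phi(1/t). \tag{6}$$

The function $\psi(x)=\log\Phi(e^x)$ is convex. Put $x_1=\log\alpha$, $x_2=\log\beta$ and $y=\log t$. Then $x_2<x_1\le0$ and $x_2\le-y<0$. Let $d$ be the slope of the chord of $\psi$ over $[x_2,x_1]$. Chord slopes are nondecreasing in each endpoint, so
$$\psi(0)-\psi(-y)\ge dy,\qquad\psi(0)-\psi(x_1)\ge-dx_1 .$$
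Together with (6), these give
$$\log\mu_{k'}\ge2\psi(0)-\psi(-y)\ge\psi(x_1)+d(y-x_1).$$
Multiply by $1-\rho$, and add $\rho$ times the identity $\psi(x_2)=\psi(x_1)+d(x_2-x_1)$. The terms in $d$ cancel, because $x_1=\rho x_2+(1-\rho)y$. This proves the lemma. ∎

**Conclusion of the proof of Theorem 2.** We treat both parts together, each with its own value of $w_1$.

*Step 1: parameters.* Let $(\rho_*,t_*)$ solve (1), and let $0<\rho<\rho_*$. Since $\alpha_2<t_*\le w_2$,
$$\alpha_1<\alpha_2^\rho t_*^{1-\rho},\qquad\rho w_2+(1-\rho)t_*\le w_1 .$$
Choose $t\in(1,t_*)$ close enough to $t_*$ that both inequalities hold strictly with $t$ in place of $t_*$. Then choose $\epsilon>0$ so that $\beta=\alpha_2-4\epsilon$ is positive and
$$\alpha_1+\epsilon\le\beta^\rho t^{1-\rho},\qquad(1+\epsilon)\big(\rho w_2+(1-\rho)t+2\epsilon\big)\le w_1-\epsilon. \tag{7}$$
Note that $\beta t\le\alpha_2w_2<1$.

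Take $0<\eta\le\epsilon/8$ with $2\eta^\epsilon\le1/e$, and let $1/\epsilon\le k\le\eta n$. Put
$$r_1=\lceil\alpha_1k\rceil\le k,\qquad r_2=\lfloor(\alpha_2-\epsilon)k\rfloor,\qquad k'=\lceil tk\rceil\le2k .$$

*Step 2: random pairs.* Define $\mathcal D_r$ by drawing a uniform $r$-set $Z\subseteq[n]$, and then two independent uniform $k$-supersets $S,T$ of $Z$.

In part (a), the *similar pair* has law $\mathcal D_{r_1}$. In part (b), it consists of a uniform $r_1$-set $S=Z$ and a uniform superset $T$ of size $\lfloor w_1k\rfloor$. In both cases $J(S,T)\ge J_1$ always, and the sizes are admissible.

The *dissimilar pair* has law $\mathcal D_{r_2}$. For it to have $J(S,T)>J_2$, more than $\epsilon k$ elements of $S\setminus Z$ must lie in $T$. By a union bound, this has probability at most $2^k(k/n)^{\epsilon k}\le e^{-k}$.

Fix a mergeable map $h$. For a bucket $\mathcal C$, let $P_1(\mathcal C)$ and $P_2(\mathcal C)$ be the probabilities that it contains both sets of the similar pair and of the dissimilar pair, respectively. Let $Q_r(\mathcal C)$ be the probability that it contains a uniform $r$-subset of $[n]$. Let $F$ be its largest member, and put $M=|F|$ and $q=M/n$. By Proposition 1, $\mathcal C$ is upward closed in $F$.

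*Step 3: buckets with $q<1/2$.* In the similar pair, condition on $Z$ and $S$, which fixes the bucket of $S$. The set $T\setminus Z$ is uniform in $[n]\setminus Z$ and has at least $(w_1-1)k-1$ elements. A collision requires all of them to lie in $F$. So the buckets with $q<1/2$ contribute at most $2^{1-(w_1-1)k}$ to $\sum_{\mathcal C}P_1(\mathcal C)$.

*Step 4: buckets with $q\ge1/2$.* Here $k'\le2k\le4\eta M\le M/2$. For $0\le i\le2k$,
$$q^{1+\epsilon}\le\frac{M-i}{n-i}\le q. \tag{8}$$
The left inequality holds because
$$\int_M^n\frac{dx}{x-i}\le\frac M{M-i}\log\frac1q\qquad\text{and}\qquad\frac M{M-i}\le\frac1{1-4\eta}\le1+\epsilon.$$

Let $\pi(r)=\prod_{i<r}\frac{M-i}{n-i}$, so that $Q_r(\mathcal C)=\pi(r)\mu_r$. By (8),
$$Q_{k'}(\mathcal C)\ge q^{(1+\epsilon)(t+2\epsilon)k}\,\mu_{k'} . \tag{9}$$

Under $\mathcal D_r$, both sets lie in $F$ with probability $\pi(k)^2/\pi(r)$, which is a product of $2k-r$ factors of the form (8). Conditionally on this event, the pair follows the same experiment inside $F$. So both sets belong to $\mathcal C$ with conditional probability
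$$\|U_{r,k}^*f\|^2=\sum_j\lambda_j(r,k)\|f_j\|^2\le\Phi(r/k).$$

For the similar pair, we claim that
$$P_1(\mathcal C)\le q^{(w_1-\epsilon)k}\,\Phi(r_1/k). \tag{10}$$
In part (a), this follows from $2k-r_1\ge w_1k-1$. In part (b), we have $P_1(\mathcal C)=\pi(\lfloor w_1k\rfloor)\,\mu_{r_1}$. Upward closure makes $U_{r_1,k}^*f$ equal to 1 on the $r_1$-sets of $\mathcal C$. Hence $\mu_{r_1}\le\|U_{r_1,k}^*f\|^2$, and (10) follows again.

For the dissimilar pair, we need a lower bound on the eigenvalues. For $i\le\epsilon k$, the $i$-th factor of $\lambda_j(r_2,k)$ in (5) is at least $(\alpha_2-3\epsilon)(1-4\eta)\ge\beta$. So $\lambda_j(r_2,k)\ge\beta^j$ for $j\le\epsilon k$. Bounding the remaining terms of $\Phi(\beta)$ directly, we get
$$\Phi(\beta)\le\|U_{r_2,k}^*f\|^2+\beta^{\epsilon k}\mu_k .$$
Multiply by $\pi(k)^2/\pi(r_2)$, which is at most $\pi(k)$. Using (8) and $2k-r_2\le(w_2+2\epsilon)k$, we obtain
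$$q^{(1+\epsilon)(w_2+2\epsilon)k}\,\Phi(\beta)\le P_2(\mathcal C)+\beta^{\epsilon k}Q_k(\mathcal C). \tag{11}$$

By the first inequality in (7), Lemma 5 applies with $\alpha=r_1/k$. Insert it into (10), and use the second inequality in (7) together with (9) and (11). The result is
$$P_1(\mathcal C)\le\big(P_2(\mathcal C)+\beta^{\epsilon k}Q_k(\mathcal C)\big)^\rho\,Q_{k'}(\mathcal C)^{1-\rho}.$$

*Step 5: summation.* We have $\sum_{\mathcal C}Q_r(\mathcal C)=1$ for every $r$. Hölder's inequality and Step 3 therefore give
$$\sum_{\mathcal C}P_1(\mathcal C)\le\Big(\sum_{\mathcal C}P_2(\mathcal C)+\beta^{\epsilon k}\Big)^\rho+2^{1-(w_1-1)k}.$$
Now average over $h$. By Step 2, the left side has mean at least $p_1$, and $\sum_{\mathcal C}P_2(\mathcal C)$ has mean at most $p_2+e^{-k}$. By Jensen's inequality,
$$p_1\le\big(p_2+e^{-k}+\beta^{\epsilon k}\big)^\rho+2^{1-(w_1-1)k}.$$
Decreasing $\eta$ and taking $k_0$ large enough gives (2). ∎
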